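# The degree threshold of the eigenvector relaxation of max cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Roux, Carr and Ravi relax the max cut semidefinite program to a linear program by keeping only the cuts given by the eigenvectors of the graph. We ask how sparse a random graph can be before this linear program stops working. For $G(n,d/n)$ we show that the transition occurs at average degree of order $\sqrt{\log n}/\log\log n$. Above this order the integrality gap tends to $1$. This includes a range of degrees in which the eigenvalue bound is worse than the trivial bound. Below it the gap tends to $2$ as $d$ grows, for every choice of eigenbasis and even after adding all valid inequalities on a bounded number of vertices. The main step shows that a matrix of small $\ell_1$ norm commuting with the adjacency matrix behaves like a bounded analytic function of it on a disc of radius almost $d$.

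## 1 Introduction

Let $G$ be a graph with $n$ vertices, $m$ edges and adjacency matrix $W$. The semidefinite relaxation of max cut (Goemans & Williamson, 1995) has value $\frac12m+\frac14z_{GW}$, where

$$z_{GW}=\max\{\langle -W,X\rangle:\ X_{ii}=1\ \forall i,\ X\succeq0\}.\tag{GW}$$

Linear relaxations of polynomial size whose feasible region depends only on $n$ cannot beat the trivial factor $2$ (Kothari et al., 2017). De Roux, Carr and Ravi (2025) avoid this obstruction by letting the constraints depend on the graph. They take an orthonormal eigenbasis $\mathcal S$ of $W$ and solve

$$z_{\mathcal S}=\max\{\langle -W,X\rangle:\ X_{ii}=1\ \forall i,\ \|X\|_\infty\le1,\ v^\top Xv\ge0\ \forall v\in\mathcal S\}.\tag{$SP_{\mathcal S}$}$$

They prove that $z_{\mathcal S}\le-n\lambda_n(W)$, which is the eigenvalue bound of Mohar & Poljak (1990). They deduce that the relaxation is asymptotically exact on the Erdős–Rényi graph $G(n,d/n)$ when $d\gg\log n$. They also raise the possibility of "hidden" dual solutions that improve on the eigenvalue bound. Indeed, in their experiments a small planted subgraph ruins the eigenvalue bound but hardly affects $z_{\mathcal S}$.

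Sparse random graphs contain such subgraphs naturally, since a vertex of unusually large degree $D$ creates an eigenvalue near $-\sqrt D$. The semidefinite program is insensitive to these vertices, and $z_{GW}=O(n\sqrt d)$ even for bounded $d$ (Coja-Oghlan et al., 2006; Montanari & Sen, 2016). We ask for which degrees the linear program can discount them too.

### 1.1 The threshold

Set
$$d_*=\frac{\sqrt{\log n}}{\log\log n}.$$

**Theorem 1.** *For every $\varepsilon>0$ there are $d_0,c,C>0$ such that the following holds for $G\sim G(n,d/n)$, with high probability and simultaneously for all eigenbases $\mathcal S$.*

1. *If $d_0\le d\le c\,d_*$, then $\frac12m+\frac14z_{\mathcal S}\ge(1-\varepsilon)m$.*
2. *If $d\ge C\,d_*$, then $\frac12m+\frac14z_{\mathcal S}\le(\frac12+\varepsilon)m$.*

*For each fixed $k$, part 1 remains true if all valid inequalities for cuts on at most $k$ vertices are added to $(SP_{\mathcal S})$. The constants $d_0$ and $c$ then depend on $k$ as well.*

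The maximum cut of $G(n,d/n)$ has $(\frac12+O(d^{-1/2}))m$ edges with high probability, so the integrality gap passes from $2$ to $1$ at the order $d_*$. As a by-product, part 1 gives a negative answer to the closing question of de Roux et al., whether $(SP_{\mathcal S})$ approximates max cut within a factor better than $2$.

Above the threshold, the second-order term of the linear program stays far from that of the semidefinite program for a long time.

**Corollary 1.** *If $d=(\log n)^\gamma$ with $0<\gamma<1$, then with high probability $z_{\mathcal S}=n(\log n)^{\min\{\gamma,1/2\}+o(1)}$.*

For comparison, $z_{GW}=O(n(\log n)^{\gamma/2})$ in this range.

### 1.2 Linear programs and spectra of random graphs

The strongest earlier guarantee we know comes from inserting sharp spectral estimates into the eigenvalue bound. By Benaych-Georges et al. (2019, Proposition 1.9), that bound is asymptotically exact for $d\gg\sqrt{\log n/\log\log n}$. It exceeds $m$ by an unbounded factor for $d\ll\sqrt{\log n/\log\log n}$. Our threshold is smaller by a factor $\sqrt{\log\log n}$. Between the two thresholds, the success of $(SP_{\mathcal S})$ is therefore due to a hidden dual solution, which we construct in Section 5. The follow-up work of de Roux, Peng and Bernal Neira (2025) concerns algorithms for binary semidefinite programs and does not address this question.

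On the negative side, Poljak & Tuza (1994) showed that the triangle inequalities have gap $2$ on sparse random graphs. Lower bounds for the Sherali–Adams hierarchy followed (de la Vega & Kenyon-Mathieu, 2007; Charikar et al., 2009), and we borrow their idea of propagating signs along trees in Lemma 4. These bounds do not apply to constraints that depend on the graph. The hierarchy does eventually beat the factor $2$ (O'Donnell & Schramm, 2019; Hopkins et al., 2020), but at the degrees considered here those programs have superpolynomial size.

Two known phenomena guide the proof of part 1. On a free group, the convolution operators commuting with the adjacency operator are radial (Pytlik, 1981), and summable radial kernels have transforms that are analytic well beyond the $\ell_2$ spectrum (Figà-Talamanca & Picardello, 1983). We need a quantitative analogue for finite irregular graphs, with no invariance assumption. Also, Aizenman & Warzel (2013) found that on trees with a weak unbounded random potential, the very sparse spectrum between the $\ell_2$ and $\ell_1$ spectral radii carries extended states. We use no result from these works.

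### 1.3 Overview and outline

- (a) In Sect. 2 we describe dual solutions as matrices that commute with $W$.
- (b) In Sect. 3 we prove a deterministic lower bound. If a large tree-like part of a graph has even exponentially small spectral mass near $-\tau$, then the relaxation has value at least about $\tau n$.
- (c) In Sect. 4 we find such a part in $G(n,d/n)$ and prove part 1 of Theorem 1.
- (d) In Sect. 5 we prove part 2 and Corollary 1.
- (e) Appendix A contains a lemma in complex analysis and some routine estimates for random graphs.

### 1.4 Notation

We write $\mathbb S^n$ for the real symmetric matrices and $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of $W$. The Euclidean and operator norms are both denoted by $\|\cdot\|$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The all-ones vector is $\mathbf 1$. For a vertex set $B$, the set $N[B]$ consists of $B$ and its neighbours. "With high probability" (whp) refers to $n\to\infty$, and $d$ may be constant or depend on $n$.

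## 2 Dual certificates

The upper bound needs only weak duality.

**Observation 1.** *If $p$ is a real polynomial and $x+\tau+p(x)\ge0$ for all real $x$, then $z_{\mathcal S}\le\tau n+\|p(W)\|_1$ for every eigenbasis $\mathcal S$.*

*Proof.* The matrix $W+\tau I+p(W)$ is a nonnegative combination of the matrices $vv^\top$, $v\in\mathcal S$. Its inner product with a feasible $X$ is therefore nonnegative. ∎

For the lower bound we strengthen the program. Fix $k\ge2$ and let $\mathrm{CUT}_k=\mathrm{conv}\{xx^\top:x\in\{\pm1\}^k\}$. Let $Q_k$ be the set of $X\in\mathbb S^n$ all of whose $k\times k$ principal submatrices lie in $\mathrm{CUT}_k$. Define
$$z_k=\max\{\langle-W,X\rangle:\ X\in Q_k,\ v^\top Xv\ge0\text{ for every eigenvector }v\text{ of }W\}.$$
Then $z_k\le z_{\mathcal S}$ for every eigenbasis $\mathcal S$. Since $\mathrm{CUT}_k$ contains $I\pm(e_ie_j^\top+e_je_i^\top)$ for all $i\neq j$, convexity gives
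$$I+N\in \mathrm{CUT}_k\quad\text{whenever }N\in\mathbb S^k\text{ has zero diagonal and }\|N\|_\infty\le k^{-2}.\tag{1}$$

Call $Y\in\mathbb S^n$ a *certificate* if $YW=WY$ and $W+Y\succeq0$. Its *value* is $\sigma(Y)=\max_{X\in Q_k}\langle Y,X\rangle$.

**Lemma 1.** *The number $z_k$ is the infimum of $\sigma(Y)$ over all certificates. Every certificate has nonnegative diagonal and satisfies $\|Y\|_1\le k^2\sigma(Y)$.*

*Proof.* The matrices $vv^\top$, with $v$ an eigenvector, generate the cone $\mathcal C$ of positive semidefinite matrices commuting with $W$. Hence $z_k=\max_{X\in Q_k}\inf_{P\in\mathcal C}\langle P-W,X\rangle$. Since $Q_k$ is compact and convex, the minimax theorem gives the first claim.

The diagonal of $Y$ equals that of $W+Y\succeq0$. For the norm bound, take $X$ with unit diagonal and off-diagonal entries $k^{-2}\operatorname{sign}(Y_{ij})$. It lies in $Q_k$ by (1). ∎

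## 3 Certificates on locally tree-like graphs

Put $\xi=d^{-1/4}$.

**Definition 1.** Let $L\ge d$ be an integer. A *$(d,L)$-core* of $G$ is a pair of vertex sets $U\subseteq K$ with the following properties.

- (C1) $|U|\ge(1-3\xi)n$, and every neighbour of a vertex of $U$ lies in $K$.
- (C2) Every $x\in K$ has degree at most $(1+\xi)d$ and has at least $(1-\xi)d+1$ neighbours in $U$.
- (C3) For every $x\in K$, the ball of radius $L$ around $x$ in $G$ induces a tree, and at most $(3d)^L$ vertices are at distance $L$ from $x$.
- (C4) Every $S\subseteq K$ with $|S|\le|K|/2$ sends at least $|S|$ edges to $K\setminus S$.

Vertices outside $K$ may have very large or very small degree. Given $\varepsilon$, let $\Pi_\tau$ be the spectral projection of $W$ for the interval $[-(1+\varepsilon)\tau,-(1-\varepsilon)\tau]$.

**Theorem 2.** *For $0<\varepsilon<1/10$ and $k\ge2$ there are $d_0,c_0>0$ with the following property. Let $d\ge d_0$, let $G$ have a $(d,L)$-core, and let $d^{1/2+\varepsilon}\le\tau\le(1-4\varepsilon)d$. If*
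$$\sum_{a\in K}(\Pi_\tau)_{aa}\ge ne^{-c_0L},$$
*then $z_k\ge(1-4\varepsilon)\tau n$.*

Throughout this section we fix a core and a certificate $Y$, and we take $d$ large in terms of $\varepsilon$ and $k$. Set
$$r=\lfloor\varepsilon L/12\rfloor,\qquad R=R(\zeta)=(W-\zeta I)^{-1}.$$
Since $L\ge d$, we may assume $d^{10}\le2^r$. A *$K$-path* is a directed path in $G[K]$. By (C3), a non-backtracking walk in $G[K]$ of length at most $L$ is a path and is determined by its endpoints.

### 3.1 Commutativity forces a common multiplier

We first show that, at distance $r$, multiplying the resolvent by $Y$ is nearly the same as multiplying it by a scalar.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that for every $\zeta=i\eta$ with $\eta>0$ and $3d^{1+\varepsilon}\le\eta^2\le d^2/4$ there is $c\in\mathbb C$ satisfying*
$$\sum_{(x,y)}\big|(YR)_{xy}-cR_{xy}\big|\le C_0^{\,r}\|Y\|_1.$$
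*The sum is over the ordered pairs joined by a $K$-path of length $r$ or $r+1$.*

*Proof.* In this proof $C$ denotes absolute constants.

*Step 1: the resolvent of a ball.* Fix $x\in K$, and let $T$ be the tree induced by the ball of radius $L-1$ around $x$. Let $y$ be the end of a $K$-path of length $r$ or $r+1$ from $x$. Let $\psi_y=(W_T-\zeta I)^{-1}e_y$, extended by zero outside $T$.

Root $T$ at $y$. For a vertex $w$, let $\gamma_w$ be the $(w,w)$ entry of the resolvent of the subtree rooted at $w$. Schur complements give
$$\psi_y(y)=\gamma_y,\qquad\psi_y(w)=-\gamma_w\,\psi_y(\text{parent of }w),\qquad\gamma_w^{-1}=-\zeta-\sum_{w'\text{ child of }w}\gamma_{w'}.\tag{2}$$
We always have $|\gamma_w|\le1/\eta$. For $w\in K$ it follows that $|\gamma_w^{-1}|\le\eta+2d/\eta\le2\eta$. Thus
$$|\psi_y(w)|\le\eta^{-\mathrm{dist}(w,y)-1},\qquad|\psi_y(x)|\ge(2\eta)^{-r-2}\ge d^{-r-2}.\tag{3}$$

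The vector $(W-\zeta I)\psi_y-e_y$ is supported at distance $L$ from $x$, and its entries have modulus at most $\eta^{-(L-r-1)}$. Using (C3) and $\|R\|\le1/\eta$, we get
$$\|Re_y-\psi_y\|\le(3d/\eta^2)^{L/2}\eta^r\le d^{-5r}.$$
Together with (3), this gives
$$0<|R_{xy}|\le2\eta^{-r-1},\qquad\left\|\frac{Re_y}{R_{xy}}-\frac{\psi_y}{\psi_y(x)}\right\|_\infty\le4d^{2r+4-5r}\le d^{-2r}.\tag{4}$$

*Step 2: shifting a path.* For a $K$-path $\pi$ of length $r$ or $r+1$ from $x$ to $y$, put
$$\rho(\pi)=\frac{(YR)_{xy}}{R_{xy}}=\sum_wY_{xw}\frac{R_{wy}}{R_{xy}}.$$
Since $Y$ and $R$ are symmetric and commute, $YR$ is symmetric. So $\rho$ is invariant under reversing $\pi$.

Let $\pi=(x_0,\dots,x_{r+1})$ with $x_0=x$. Let $\pi^-$ and $\pi^+$ be obtained by deleting its last and its first vertex, respectively. Root $T$ at $x$. By (2), the vectors $\psi_y/\psi_y(x)$ for $y=x_r$ and $y=x_{r+1}$ agree outside the subtree rooted at $x_{r+1}$. By (3), their entries have modulus at most $2(2\eta)^{r+1}$.

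There are at most $(2d)^{r+1}$ paths $\pi$ starting at $x$, and their subtrees are disjoint. Hence (4) yields
$$\sum_{\pi\text{ from }x}|\rho(\pi)-\rho(\pi^-)|\le\big(4(2\eta)^{r+1}+2(2d)^{r+1}d^{-2r}\big)\|Ye_x\|_1.$$
Summing over $x$ and using reversal, we obtain for both signs
$$\sum_{\pi\text{ of length }r+1}|\rho(\pi)-\rho(\pi^\pm)|\le\mathcal E:=5(2\eta)^{r+1}\|Y\|_1.\tag{5}$$

*Step 3: expansion.* Let $\alpha_x$ be a non-backtracking random walk of length $r$ from $x$ in $G[K]$. By (C2), each of its outcomes has probability between $(2d)^{-r}$ and $(2/d)^r$. Put
$$f(x)=\mathbb E\rho(\alpha_x),\qquad s(x)=\mathbb E|\rho(\alpha_x)-f(x)|.$$

Let $x,y\in K$ be equal or adjacent, and let $\alpha,\beta$ be independent such walks from $x$ and $y$. Call them *compatible* if the reverse of $\alpha$, the edge $xy$ (when $x\ne y$), and $\beta$ together form a path. Put
$$\delta(x,y)=\mathbb E\big[|\rho(\alpha)-\rho(\beta)|\,\mathbf 1_{\text{compatible}}\big].$$
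Along the combined path, $\rho(\alpha)-\rho(\beta)$ telescopes into at most $r+1$ terms $\rho(\pi^-)-\rho(\pi^+)$. A given $\pi$ occurs at a given position in at most $(2d)^r$ paths of each of the two lengths $2r$ and $2r+1$. So (5) gives
$$\sum_{x,y}\delta(x,y)\le4(r+1)(2/d)^{2r}(2d)^r\mathcal E\le(C/d)^r\mathcal E.$$

Given two walks from $x$, a third is compatible with both with probability at least $1/2$. Hence $s(x)\le4\delta(x,x)$. Walks from adjacent vertices are compatible with probability at least $1/2$, so
$$|f(x)-f(y)|\le2\big(\delta(x,y)+s(x)+s(y)\big).$$

Choose $c$ whose real and imaginary parts are medians of $\operatorname{Re}f$ and $\operatorname{Im}f$ on $K$. Applying (C4) to the level sets of these two functions and integrating gives
$$\sum_{x\in K}|f(x)-c|\le2\sum_{xy\in E(G[K])}|f(x)-f(y)|\le(C/d)^r\mathcal E.$$
Therefore
$$\sum_{\pi\text{ of length }r}|\rho(\pi)-c|\le(2d)^r\sum_{x\in K}\big(s(x)+|f(x)-c|\big)\le C^r\mathcal E.$$
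By (5), the same bound holds for paths of length $r+1$, with a larger $C$. Multiplying by $|R_{xy}|\le2\eta^{-r-1}$ proves the lemma. ∎

### 3.2 The multiplier is close to a bounded polynomial

Next we solve the eigenvalue equation outwards from a vertex, using only vertices of $U$. We define a vector $\phi_a$ for each $a\in U$ and a vector $\chi_a$ for each $a\in K$. Let $\phi$ stand for either one.

Root the ball around $a$ at $a$, and write $w^-$ for the parent of $w$. For $\phi_a$, start with $\phi(a)=1$ and $b(a)=\zeta$. For $\chi_a$, start with $\phi(a)=0$ and $b(a)=1$. For $w\neq a$ put
$$b(w)=\zeta\phi(w)-\phi(w^-).$$
If $w$ has depth less than $r$, define $\phi$ on its children by dividing $b(w)$ equally among those that lie in $U$. All other entries of $\phi$ are zero.

If $b(w)\ne0$, then $w=a$ or one of $w,w^-$ lies in $U$. So $w\in K$ by (C1), and $w$ has at least $(1-\xi)d$ children in $U$. The construction is therefore well defined. By induction, the whole path from $a$ to such a $w$ is a $K$-path. The entries of $\phi$ are real polynomials in $\zeta$, and
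$$(W-\zeta I)\phi_a=-b_a,\qquad(W-\zeta I)\chi_a=e_a-b_a',\tag{6}$$
where $b_a$ and $b'_a$ are the respective functions $b$ restricted to depths $r$ and $r+1$.

Define the real polynomials
$$g(\zeta)=\frac1{|U|}\sum_{a\in U}(Y\phi_a)(a),\qquad q(\zeta)=\sum_{a\in K}(Y\chi_a)(a),$$
and the rational function
$$F(\zeta)=\sum_{a\in K}\big[(YR)_{aa}-g(\zeta)R_{aa}\big]-q(\zeta).$$
Let $\kappa=1/(32C_0)$, and let $\tau$ be as in Theorem 2.

**Lemma 3.** *If $|\zeta|\le(1-\varepsilon)d$, then $\|\phi_a\|_\infty\le1$, and for non-real $\zeta$,*
$$|F(\zeta)|\le\big(1+3/|\operatorname{Im}\zeta|\big)\|Y\|_1.$$
*If $\zeta=i\eta$ with $\kappa\tau/2\le\eta\le\kappa\tau$, then $|F(\zeta)|\le2\cdot4^{-r}\|Y\|_1$.*

*Proof.* In the first case $|\zeta|+1\le(1-\xi)d$. By induction on the depth, all entries of $\phi_a$ and $\chi_a$ have modulus at most $1$. Thus $|g|\le\|Y\|_1/|U|$ and $|q|\le\|Y\|_1$. Every entry of $R$ has modulus at most $1/|\operatorname{Im}\zeta|$, and the first bound follows.

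In the second case $|\zeta|\le\kappa d$. Entries at depth $j$ then have modulus at most $(4\kappa)^j$. This is immediate for $j\le1$, and the induction step is
$$\tfrac2d\big(\kappa d(4\kappa)^j+(4\kappa)^{j-1}\big)\le(4\kappa)^{j+1}.$$
So the entries of $b_a$ and $b_a'$ have modulus at most $d(4\kappa)^r\le(8\kappa)^r$.

For large $d$, Lemma 2 applies to $\zeta$ and provides a number $c$. Multiply (6) by $(Y-cI)R$ and read off coordinate $a$:
$$(Y\phi_a)(a)-c=-\sum_y(YR-cR)_{ay}\,b_a(y),$$
$$(Y\chi_a)(a)=(YR-cR)_{aa}-\sum_y(YR-cR)_{ay}\,b'_a(y).$$
Now sum over $a$. Since $8\kappa C_0=1/4$, Lemma 2 gives
$$|U|\,|g(\zeta)-c|\le4^{-r}\|Y\|_1,\qquad\Big|\sum_{a\in K}(YR-cR)_{aa}-q(\zeta)\Big|\le4^{-r}\|Y\|_1.$$
Finally $\sum_{a\in K}|R_{aa}|\le n/\eta\le|U|$, so replacing $c$ by $g(\zeta)$ costs at most another $4^{-r}\|Y\|_1$. ∎

On the real axis, $g$ is controlled by the value of the certificate.

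**Lemma 4.** *For real $\zeta$ with $|\zeta|\le(1-\varepsilon)d$ we have $g(\zeta)\le(1+\varepsilon)\sigma(Y)/n$.*

*Proof.* Put $\theta=\zeta/d$. Let $X$ have unit diagonal, with $X_{aw}=\theta^j$ if $a$ and $w$ are joined in $G[U]$ by a path of length $j\le r$. Let all other entries be zero.

Fix $a\in U$, and let $w\neq a$ have depth at most $r$ in its ball. If $w\notin U$, then $\phi_a(w)=X_{aw}=0$. If $w\in U$, then $X_{aw}=\theta X_{aw^-}$, while (C2) and $\|\phi_a\|_\infty\le1$ give $|\phi_a(w)-\theta\phi_a(w^-)|\le3\xi$. Since $|\theta|\le1-\varepsilon$, it follows that $\|\phi_a-Xe_a\|_\infty\le3\xi/\varepsilon$. For $a\notin U$ we have $(YX)_{aa}=Y_{aa}\ge0$. Hence
$$|U|\,g(\zeta)\le\langle Y,X\rangle+(3\xi/\varepsilon)\|Y\|_1.\tag{7}$$

Take any $k$ vertices, together with all paths in $G[U]$ of length at most $r'=\lfloor r/k^2\rfloor$ that join two of them. This graph has at most $r$ edges, so it is a forest by (C3). Give one vertex of each component an independent uniform sign. Propagate the signs, multiplying along each edge by an independent sign of mean $\theta$.

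The correlation matrix of the $k$ chosen signs lies in $\mathrm{CUT}_k$. It agrees with $X$ on the diagonal and on the pairs joined by one of our paths. On the other pairs it differs from $X$ by at most $2(1-\varepsilon)^{r'}\le\xi k^{-2}$. By (1), $(X+\xi I)/(1+\xi)\in Q_k$. Since $\operatorname{tr}Y\ge0$, we get $\langle Y,X\rangle\le(1+\xi)\sigma(Y)$. The lemma now follows from (7), Lemma 1 and (C1). ∎

### 3.3 From the imaginary axis to the spectrum

The function $F$ is exponentially small on a segment of the imaginary axis. The next lemma transfers this to its residues. It is proved in Appendix A.

**Lemma 5.** *Given $\varepsilon\in(0,\frac1{10})$ and $\kappa\in(0,\frac12)$, there are $C,\omega>0$ with the following property. Let $\Phi(u)=\sum_jm_j/(u_j-u)+p(u)$ be a finite sum with real $m_j,u_j$ and a real polynomial $p$. Let $0<\delta\le1$. Suppose that*

- *$|\Phi(u)|\le1/|\operatorname{Im}u|$ for non-real $u$ with $|u|\le1+3\varepsilon$;*
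- *$|\Phi(iy)|\le\delta$ for $\kappa/2\le y\le\kappa$;*
- *$m_j\ge0$ whenever $|u_j+1|\le2\varepsilon$.*

*Then $\sum_{|u_j+1|\le\varepsilon}m_j\le C\delta^\omega$.*

*Proof of Theorem 2.* Suppose that $z_k<(1-4\varepsilon)\tau n$. By Lemma 1 there is a certificate with $\sigma(Y)<(1-4\varepsilon)\tau n$ and $\|Y\|_1\le k^2dn$. It is nonzero because $W\not\succeq0$.

Take a common orthonormal eigenbasis, with $Wv_j=\lambda_jv_j$ and $Yv_j=y_jv_j$. Put $w_j=\sum_{a\in K}v_j(a)^2$. Then
$$F(\zeta)=\sum_j\frac{w_j\,(y_j-g(\lambda_j))}{\lambda_j-\zeta}+\text{a real polynomial}.$$
So $\Phi(u)=F(\tau u)/(4\|Y\|_1)$ has the form in Lemma 5, with
$$u_j=\frac{\lambda_j}\tau,\qquad m_j=\frac{w_j(y_j-g(\lambda_j))}{4\tau\|Y\|_1}.$$

Since $(1+3\varepsilon)\tau\le(1-\varepsilon)d$, Lemma 3 gives the first two hypotheses with $\delta=4^{-r}$. If $|u_j+1|\le2\varepsilon$, then $W+Y\succeq0$ gives $y_j\ge-\lambda_j\ge(1-2\varepsilon)\tau$, while Lemma 4 gives $g(\lambda_j)\le(1-3\varepsilon)\tau$. Hence $m_j\ge\varepsilon w_j/(4\|Y\|_1)\ge0$. Lemma 5 now yields
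$$\sum_{a\in K}(\Pi_\tau)_{aa}=\sum_{|u_j+1|\le\varepsilon}w_j\le\frac{4Ck^2dn}{\varepsilon}\,4^{-\omega r}.$$
Recall that $r=\lfloor\varepsilon L/12\rfloor$ and $L\ge d$. For $c_0=\omega\varepsilon/12$ and large $d$, the right-hand side is less than $ne^{-c_0L}$. This contradicts the hypothesis. ∎

## 4 Random graphs below the threshold

In this section $G\sim G(n,d/n)$ with $d_0\le d\le\log n$, and
$$L=\left\lfloor\frac{\log n}{10\log d}\right\rfloor.$$
The following routine facts are verified in Appendix A.

**Lemma 6.** *If $d_0$ is large, then whp:*

- *(P1) every set of $s\le nd^{-10}$ vertices spans at most $5s/4$ edges;*
- *(P2) every set of $s\le n/2$ vertices spans at most $0.4\,ds$ edges;*
- *(P3) at most $nd^{-20}$ vertices have degree outside $(1\pm\xi/2)d$;*
- *(P4) all spheres of radius $L$ have at most $(3d)^L$ vertices, and all but $n^{1/3}$ of the balls of radius $L$ induce trees.*

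We remove atypical vertices by a closure argument of a standard kind (see Łuczak, 1991).

**Lemma 7.** *Let $G'$ be an induced subgraph of $G$ and let $S\subseteq V(G')$. Starting from $B=S$, repeatedly add to $B$ any vertex of $G'$ with at least $11$ neighbours in $N_{G'}[B]$. Call the final set the* closure *of $S$ in $G'$. If (P1) holds and $|S|\le nd^{-11}$, then the closure has at most $2|S|$ vertices.*

*Proof.* Suppose that $t=|S|\ge1$ vertices get added. When $x$ is added, mark the edges from $x$ to $11$ of its neighbours in $N_{G'}[B]$. For each of these neighbours that is not in $B$, also mark an edge joining it to $B$.

After $t$ steps, let $u\le11t$ be the number of endpoints of marked edges that lie outside $B$. Each of them meets at least two marked edges, and each added vertex meets at least $11$. So $2t+u\le nd^{-10}$ vertices span at least $11t/2+u>\frac54(2t+u)$ edges. This contradicts (P1). ∎

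**Proposition 1.** *Fix $0<\varepsilon<1/10$. Let $d$ be large in terms of $\varepsilon$, and let $d^{1/2+\varepsilon}\le\tau\le\min\{d,\sqrt{\log n}/\log d\}$. Then whp $G$ has a $(d,L)$-core with*
$$\sum_{a\in K}(\Pi_\tau)_{aa}\ge nd^{-3\tau^2}.$$

*Proof.* The assumptions give $\log n\ge d\log^2d$, so $d\le\log n$ and $L\ge d$.

*Hubs.* Let $D=\lceil\tau^2\rceil$, and fix a set $A$ of $\lfloor n/2\rfloor$ vertices. A *hub* is a vertex of $A$ with no neighbour in $A$ and exactly $D$ neighbours outside $A$. Let $H$ be the set of hubs.

A vertex of $A$ is a hub with probability between $e^{-2d}(d/2D)^D$ and $(ed/D)^D$. Changing one edge changes $|H|$ by at most $2$, so the Efron–Stein inequality gives $\operatorname{Var}|H|\le2nd$. Since $nd^{-2\tau^2}\ge n^{0.9}$, Chebyshev's inequality shows that whp
$$nd^{-2\tau^2}\le|H|\le nd^{-30}.$$

*The core.* Let $G'=G-H$. Let $B_1$ be the closure in $G'$ of the set of vertices whose degree in $G'$ lies outside $(1\pm\xi/2)d$. There are at most $nd^{-20}+D|H|$ such vertices, so $|B_1|\le4nd^{-20}$. Let $B_2$ be the closure in $G$ of the union of $H$ with the set of vertices whose ball of radius $L$ is not a tree. Then $|B_2|\le4|H|$. Put
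$$B=B_1\cup B_2,\qquad K=V\setminus B,\qquad U=V\setminus N_G[B].$$

Since $H\subseteq B_2$, we have $N_G[B]=N_{G'}[B_1]\cup N_G[B_2]$. So a vertex of $K$ has at most $20$ neighbours outside $U$, and at most $10$ neighbours in $H$. This gives (C2). Counting the edges between $K$ and $U$ gives $|U|\ge(1-2\xi)|K|$, and (C1) follows. Property (C3) follows from (P4) and the choice of $B_2$. By (C2) and (P2), a set $S$ as in (C4) sends at least $(1-\xi-0.8)d|S|\ge|S|$ edges to $K\setminus S$.

*Many hubs are attached to the core.* The set $B_1$ is determined by $H$ and $G'$. Given $H$ and $G'$, the neighbourhoods of the hubs are independent uniform $D$-subsets of $V\setminus A$. When $|B_1|\le4nd^{-20}$, each of them avoids $B_1$ with probability at least $3/4$. So whp at least half of the hubs have no neighbour in $B_1$.

By (P1), the set $B_2\supseteq H$ spans at most $5|H|$ edges. Since $H$ is an independent set, at most $|H|/4$ hubs have more than $20$ neighbours in $B_2$. Hence at least $|H|/4$ hubs have at most $20$ neighbours outside $K$.

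*Spectral mass.* Let $a$ be such a hub. Let $N$ be its set of neighbours in $K$, and let $N'$ be the set of its other neighbours. Put $v=\mathbf 1_N/\sqrt{|N|}$ and $u=e_a-v$. Then
$$We_a=\sqrt{|N|}\,v+\mathbf 1_{N'},\qquad Wv=\sqrt{|N|}\,e_a+v'.$$
By (C3), two vertices of $N$ have no common neighbour other than $a$, so $\|v'\|^2\le2d$. Also $|\sqrt{|N|}-\tau|\le1$. Therefore $\|(W+\tau I)u\|\le2\sqrt d$, and
$$\|(I-\Pi_\tau)u\|\le\frac{2\sqrt d}{\varepsilon\tau}\le\frac14.$$
From $1=|\langle u,v\rangle|\le\sqrt2\,\|\Pi_\tau v\|+\frac14$ we get $v^\top\Pi_\tau v\ge\frac14$.

The principal submatrix of $\Pi_\tau$ indexed by $N$ is positive semidefinite, so its trace is at least $\frac14$. Each vertex of $K$ is adjacent to at most $10$ hubs. Summing over the hubs gives
$$\sum_{x\in K}(\Pi_\tau)_{xx}\ge|H|/160\ge nd^{-3\tau^2}.\qquad∎$$

**Theorem 3.** *For $0<\varepsilon<1/10$ and $k\ge2$ there are $d_0,c>0$ such that, if $d\ge d_0$ and*
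$$d^{1/2+\varepsilon}\le\tau\le\min\Big\{(1-4\varepsilon)d,\ \frac{c\sqrt{\log n}}{\log d}\Big\},$$
*then whp $z_k\ge(1-4\varepsilon)\tau n$.*

*Proof.* For small $c$ we have $3\tau^2\log d\le3c^2\log n/\log d\le c_0L$. Apply Proposition 1 and Theorem 2. ∎

*Proof of Theorem 1, part 1.* If $d\le cd_*$, then $d\log d\le c\sqrt{\log n}$, so Theorem 3 applies with $\tau=(1-4\varepsilon)d$. Since $2m=(1+o(1))nd$ whp, we get $\frac12m+\frac14z_k\ge(1-5\varepsilon)m$. Rescaling $\varepsilon$ gives part 1 and its strengthening. ∎

## 5 Random graphs above the threshold

We use the following result in the homogeneous case.

**Theorem 4** (Le, Levina & Vershynin, 2017, Theorem 2.1). *There is an absolute constant $C$ such that $G(n,d/n)$ has the following property with probability at least $1-1/n$. Choose any set of at most $10n/d$ vertices and reduce the weights of the edges incident to it arbitrarily. If the resulting graph has adjacency matrix $W'$ and maximum degree $d'$, then $\|W'-\mathbb EW\|\le C(\sqrt d+\sqrt{d'})$.*

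The maximum degree of $G$ is $O(d+\log n)$ whp, and $\mathbb EW\succeq-I$. So the eigenvalue bound gives
$$z_{\mathcal S}\le-n\lambda_n=O\big(n\sqrt{d+\log n}\big).\tag{8}$$
This proves part 2 of Theorem 1 for $d\ge\log n$. From now on assume $Cd_*\le d\le\log n$. In particular $d\to\infty$.

Let $W_s$ be obtained from $W$ by deleting all edges at vertices of degree greater than $s$. Put $u=\mathbf 1/\sqrt n$. By Theorem 4 and (P3), there is an absolute constant $C_1\ge1$ such that whp
$$\|W_s-d\,uu^\top\|\le C_1\sqrt s\qquad\text{for all }s\ge2d.\tag{9}$$

Fix $0<\theta<1/10$, and set
$$\Delta=(\theta d/C_1)^2,\qquad\tau=8\theta d,\qquad t=\Big\lceil\frac{2\log n}{\log d}\Big\rceil,\qquad\ell=2t\lceil\log_2(2/\theta)\rceil.$$
Since $\log d\ge\frac13\log\log n$, we have $\log n/\log d\le9C^{-2}d^2\log d$. So we can choose $C=C(\theta)$ large enough that
$$(\ell+2)\log(1/\theta)\le\tfrac1{10}\Delta\log d.\tag{10}$$

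Let $\mu$ be the largest eigenvalue of $W_\Delta$. The hidden dual solution is given by the polynomial
$$p(x)=\tau^{-\ell-1}\,x^\ell\,(x-\mu)^2.$$
It is nonnegative, and $p(x)\ge x^2/\tau\ge|x|$ for $x\le-\tau$. So Observation 1 applies, and it remains to show that $\|p(W)\|_1=o(nd)$.

### 5.1 The graph without its largest degrees

**Lemma 8.** *Whp $\|p(W_\Delta)\|_1=o(nd)$.*

*Proof.* By (9), $|\mu-d|\le\theta d$, and all other eigenvalues of $W_\Delta$ lie in $[-\theta d,\theta d]$. Let $v\ge0$ be the unit eigenvector for $\mu$.

Entrywise we have $W_{2d}u\le W_\Delta u\le Wu$. Also $\|(W_{2d}-dI)u\|\le C_1\sqrt{2d}$ by (9), and $\mathbb E\|(W-dI)u\|^2\le d+1$. Hence whp $\|(W_\Delta-dI)u\|\le2d^{2/3}$. It follows that the component of $u$ orthogonal to $v$ has norm at most $3d^{-1/3}$, and that $|\mu-d|\le3d^{2/3}$. Thus $\|\mu vv^\top-d\,uu^\top\|\le6d^{2/3}$.

Write $Z=W_\Delta-\mu vv^\top=A+B$, where
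$$A=W_{2d}-\mu vv^\top,\qquad B=W_\Delta-W_{2d}.$$
The matrix $B$ is entrywise nonnegative. With $|A|$ denoting the entrywise absolute value, we have
$$\|B\|\le2\theta d,\qquad\|A\|\le7d^{2/3}\le d^{-1/4}\cdot2\theta d,\qquad\big\||A|\big\|\le3d.$$

Expand $Z^j$ into $2^j$ products, and let $P$ be a product with $i$ factors $A$. If $i\ge t$, then
$$\|P\|_1\le n^{3/2}\|P\|\le n^{3/2}d^{-t/4}(2\theta d)^j\le n(2\theta d)^j.$$
If $i<t$, let $P'$ be the same product with $|A|$ in place of $A$. Then
$$\|P\|_1\le\mathbf 1^\top P'\mathbf 1\le n(3d)^i(2\theta d)^{j-i}\le n(2\theta d)^j(2/\theta)^t.$$
Hence $\|Z^j\|_1\le n(4\theta d)^j(2/\theta)^t$ for all $j$.

Since $p(\mu)=p(0)=0$, we have $p(W_\Delta)=p(Z)$. Therefore
$$\|p(W_\Delta)\|_1\le n\,2^{-\ell}(2/\theta)^t\,\frac{(4\theta d+\mu)^2}\tau=O(nd)\,(\theta/2)^t=o(nd).\qquad∎$$

### 5.2 Walks through the largest degrees

**Lemma 9.** *Whp $\|W^j-W_\Delta^j\|_1\le nd^{\,j-\Delta/2}$ for $j\in\{\ell,\ell+1,\ell+2\}$.*

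*Proof.* The left-hand side counts the walks of length $j$ that visit a vertex of degree greater than $\Delta$. Assign each such walk to a vertex $x$ of largest degree on it, and call this degree $s$. On the event (9),
$$\|W_s\|\le\|W_{s+1}\|\le d+C_1\sqrt{s+1}\le\Lambda_s:=de^{s/\Delta}.$$

Let $M$ be the adjacency matrix of $G-x$ after deleting all edges at vertices whose degree in $G-x$ exceeds $s$. It is dominated entrywise by $W_{s+1}$, so (9) implies $\|M\|\le\Lambda_s$. Put $a_0=1$ and $a_i=\sum_{y\sim x}(M^{i-1}\mathbf 1)(y)$ for $i\ge1$. Cutting a walk at its first and last visits to $x$ shows that at most
$$\sum_{i+i'\le j}a_i\,a_{i'}\,\Lambda_s^{\,j-i-i'}$$
walks are assigned to $x$.

Condition on $\deg x=s$ and on a graph $G-x$ with $\|M\|\le\Lambda_s$. The neighbourhood of $x$ is then a uniform $s$-subset. For $i\ge1$, Cauchy–Schwarz gives
$$\mathbb Ea_i^2\le\frac{s^2}{n-1}\|M^{i-1}\mathbf 1\|^2\le s^2\Lambda_s^{2i},$$
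and the final bound is trivial for $i=0$.

For $s>\Delta$ we have $\mathbb P(\deg x=s)\le(ed/s)^s\le d^{-4s/5}$. By (10) we also have $\Lambda_s^j\le d^{\,j+s/10}$. So the expected number of our walks, restricted to the event (9), is at most
$$n(j+1)^2d^{\,j}\sum_{s>\Delta}s^2d^{-7s/10}\le nd^{\,j-3\Delta/5}.$$
Markov's inequality completes the proof. ∎

*Proof of Theorem 1, part 2.* By Lemma 9 and (10),
$$\|p(W)-p(W_\Delta)\|_1\le n\,\frac{(d+\mu)^2}\tau\,(8\theta)^{-\ell}d^{-\Delta/2}=O(nd)\,d^{-2\Delta/5}.$$
Together with Lemma 8 and Observation 1, this gives $z_{\mathcal S}\le(8\theta+o(1))nd$. Hence $\frac12m+\frac14z_{\mathcal S}\le(\frac12+4\theta+o(1))m$. Take $\theta<\varepsilon/4$. ∎

*Proof of Corollary 1.* The upper bound follows from $z_{\mathcal S}\le2m$ and (8). For the lower bound, choose $\varepsilon<1/10$ with $\gamma(\frac12+\varepsilon)<\frac12$. Then apply Theorem 3 with $\tau=\min\{d/2,\ c\sqrt{\log n}/\log d\}$. ∎

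**Remark.** The failure below the threshold can be repaired by trimming the graph before diagonalizing it, as in Feige & Ofek (2005). Suppose $d\to\infty$ with $d\le\log n$, and let $\mathcal S$ be an eigenbasis of $W_{2d}$. Then (9) gives
$$z_{\mathcal S}\le C_1\sqrt{2d}\,n+\|W-W_{2d}\|_1.$$
The last term has expectation $ne^{-\Omega(d)}$, so whp $z_{\mathcal S}=O(n\sqrt d)$.

## 6 Summary and future work

We determined, up to a constant factor, the average degree at which the eigenvector relaxation of max cut starts to work on random graphs. Both proofs compare the same two quantities. Vertices of degree of order $d^2$ have density $\exp(-\Theta(d^2\log d))$. The linear program can discount them when this density is exponentially small, at a large enough rate, in the typical distance $\log n/\log d$. The two exponents have the same order at $d_*$.

The results are asymptotic. At $n=10^9$ the number $d_*$ is about $1.5$, so they do not conflict with the good performance that de Roux et al. observed in experiments.

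We have not determined the value of the relaxation inside the critical window. It would be interesting to know whether $z_{\mathcal S}/(nd)$ converges when $d/d_*$ tends to a constant. Another question is whether $z_{\mathcal S}=2m-o(n)$ for every fixed $d$.

## Appendix A. Missing proofs

*Proof of Lemma 5.* Here constants depend only on $\varepsilon$ and $\kappa$. Consider the rectangle $|\operatorname{Re}u+1|\le2\varepsilon$, $|\operatorname{Im}u|\le\varepsilon$. It lies inside the disc $|u|<1+3\varepsilon$. Its top side is a compact subset of the domain
$$\Omega=\{u:\ |u|<1+3\varepsilon,\ \operatorname{Im}u>\min(\varepsilon,\kappa)/4\}\setminus[i\kappa/2,i\kappa].$$
The harmonic measure of the slit is therefore at least some constant $2\omega>0$ on that side.

The subharmonic function $\log|\Phi|$ is bounded above by a constant on $\Omega$ and by $\log\delta$ on the slit. By the maximum principle, $|\Phi|\le C\delta^{2\omega}$ on the top side. By conjugation, the same holds on the bottom side.

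For $t\ge0$ let
$$f(u)=\big(4\varepsilon^2-(u+1)^2\big)\exp\big(-t(u+1)^2/\varepsilon^2\big).$$
The poles of $\Phi$ are simple and real, and $f$ vanishes at $-1\pm2\varepsilon$. So $f\Phi$ has no pole on the boundary of the rectangle.

On the vertical sides $|f(u)|\le5\varepsilon|\operatorname{Im}u|e^{-3t}$, so $|f\Phi|\le e^{-3t}$. On the horizontal sides $|f\Phi|\le Ce^t\delta^{2\omega}$. For real $u$ we have $f\ge0$ when $|u+1|\le2\varepsilon$, and $f\ge3\varepsilon^2e^{-t}$ when $|u+1|\le\varepsilon$. The residue theorem gives
$$\sum_{|u_j+1|\le\varepsilon}m_j\le C\big(e^{-2t}+e^{2t}\delta^{2\omega}\big).$$
Choose $t$ with $e^{-2t}=\delta^\omega$. ∎

*Proof of Lemma 6.* (P1) The probability that some set of size $s$ fails is at most
$$(en/s)^s(2ds/n)^{5s/4}=\big[e(2d)^{5/4}(s/n)^{1/4}\big]^s.$$
The bracket is at most $1/2$ for $s\le nd^{-10}$, and at most $n^{-1/5}$ for $s\le\log n$. So the sum over $s$ tends to zero.

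(P2) A set of size $s\le n/2$ spans at most $ds^2/(2n)\le ds/4$ edges in expectation. By Chernoff's bound it fails with probability at most $\exp(-c\,ds\log(en/s))$, for an absolute $c>0$. For large $d$, the union bound is at most $\sum_s(s/en)^s=o(1)$.

(P3) The expected number of such vertices is $ne^{-\Omega(\sqrt d)}$. Its variance is at most $2nd$ by the Efron–Stein inequality. Apply Chebyshev's inequality.

(P4) Explore the graph from a vertex by breadth-first search. Suppose the sphere of radius $i$ has at most $(2d)^i\log n$ vertices. By Chernoff's bound, the next sphere has more than $(2d)^{i+1}\log n$ vertices with probability at most $n^{-d/3}$. So whp all spheres of radius $L$ have at most $(2d)^L\log n\le(3d)^L$ vertices.

If the ball of radius $L$ around $x$ is not a tree, then some path from $x$ on $j\le2L+1$ vertices has an extra edge from its last vertex to an earlier one. The expected number of such configurations is at most $\sum_{j\le2L+1}jd^j\le n^{1/4}$. Apply Markov's inequality. ∎
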